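\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\cost}{\operatorname{cost}}
\newcommand{\gain}{\operatorname{gain}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Tight Bounds for Approximating Balanced $k$-Means\\ by Repeated 2-Means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For the balanced $k$-means problem, we determine how much is lost when the clusters are built one split at a time by a 2-means solver. If each split is an optimal unconstrained one and the most profitable split is made first (bisecting $k$-means), the cost is $O(c^3k^3)$ times that of the best clustering whose cluster sizes are within a factor $c$ of one another. This is tight for all $k\ge 3$ and $1\le c\le 2^{k/12}$, and no other order of the splits does better. If each split is an optimal split into equal halves, the ratio is unbounded, and we find the bound that replaces it. Let $k\ge4$ be a power of two, let the splits be $(1+\epsilon)$-approximate, and suppose that some $k$ equal clusters leave at most a fraction $\eta$ of the variance. Then the fraction left by recursive halving is $\Theta((\eta+\epsilon^2)^{2/k})$ in the worst case, with absolute constants. In particular, exact halving can leave a constant fraction of the variance when the optimum leaves at most $100^{-k}$ of it.
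\end{abstract}

\section{Introduction}

In the $k$-means problem, a set $P$ of $n$ points in $\mathbb{R}^d$ is divided into $k$ clusters so that the sum of the squared distances from the points to the centroids of their clusters is as small as possible. Two clusters already make the problem NP-hard~\cite{ADHP}.

Kumar, Sabharwal, and Sen~\cite{KSS} obtained a $(1+\epsilon)$-approximation in time $2^{(k/\epsilon)^{O(1)}}nd$. Ding and Xu~\cite{DX} extended such schemes to clusterings with side constraints, and Bhattacharya, Jaiswal, and Kumar~\cite{BJK} lowered the time for listing candidate centers to $2^{\tilde O(k/\epsilon)}nd$. Conditional lower bounds of Cohen-Addad et al.~\cite{CKSS} and of Karthik and Minzer~\cite{KM} show that this exponent is nearly optimal. The constraint that concerns us is balance, in the form defined by Feng and Fu~\cite{FF}.

\begin{definition}[Balanced $k$-means problem]
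Let $c\ge1$. A partition $P_1,\dots,P_k$ of $P$ is \emph{$c$-balanced} if $|P_i|\le c|P_j|$ for all $i,j$. The least $k$-means cost of such a partition is denoted by $\OPT^c_k(P)$. We write $\OPT_k(P)$ when $c=1$.
\end{definition}

Feng and Fu~\cite{FF} listed candidate centers for constrained 2-means in time $O(dn+d(1/\epsilon)^{O(1/\epsilon)}\log n)$, and proved that 1-balanced 2-means is NP-hard. They applied their two-cluster method once, to the first two of the $k$ centers, and left the other centers to a general scheme. This raises a question: \emph{how close can one get to the best balanced $k$-clustering if 2-means does all of the work?}

There are two standard ways to try. \emph{Bisecting $k$-means} repeatedly picks a cluster and splits it by unconstrained 2-means. It has long been used in speech coding~\cite{MRG} and document clustering~\cite{SKK}. \emph{Recursive halving} splits every cluster by 1-balanced 2-means for $\log_2k$ rounds. A spherical version of it builds the label trees of Prabhu et al.~\cite{Parabel}.

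Earlier analyses of these procedures measure other quantities. Verma, Kpotufe, and Dasgupta~\cite{VKD} bounded the rate at which the cells of a 2-means tree shrink on data of low intrinsic dimension. Moseley and Wang~\cite{MW,WM} evaluated bisecting $k$-means under objectives defined on the whole hierarchy. Closest in spirit to our work are the analysis by Simon and Teng~\cite{ST} of recursive optimal bisection of graphs, and the analysis by Gro{\ss}wendt, R\"oglin, and Schmidt~\cite{GRS} of Ward's method, which is the bottom-up greedy algorithm for $k$-means. We know of no earlier worst-case upper bound for either top-down procedure in terms of the optimal cost of $k$ clusters. Without balance, the ratio of bisecting $k$-means is easily seen to be unbounded. Take $N$ copies of each of $\pm1$ and the two points $\pm1/N$, with $k=3$. The first split is at the origin, so the output costs $\Omega(1)$, while the optimum is at most $2/N^2$.

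This paper gives matching upper and lower bounds for both procedures. Bisecting $k$-means with optimal splits has cost
\[
O(c^3k^3)\cdot\OPT^c_k(P)
\]
when it always makes the split of largest gain. The ratio does not depend on $n$, on $d$, or on the spread of the points. Balance is required only of the clustering used for comparison, and the output need not be balanced. For $k\ge3$ and $c\le2^{k/12}$, the ratio is $\Omega(c^3k^3)$ under every rule for choosing the next cluster. The common rule of splitting the most expensive cluster is within a factor $O(\log(ck))$ of this bound.

Recursive halving does return equal clusters, but its guarantee is much weaker. Let $V$ be the cost of $P$ as one cluster. With optimal splits, its worst-case cost for $k\ge 4$ is
\[
\Theta\bigl(\OPT_k(P)^{2/k}\,V^{1-2/k}\bigr),
\]
where the constants do not depend on $k$. Thus it is exact on noiseless inputs, yet noise that is exponentially small in $k$ can make it leave a constant fraction of $V$. Errors of the solver are amplified in the same way. To keep that fraction below a small constant, the guarantee of a $(1+\epsilon)$-approximation scheme such as that of~\cite{FF} suffices only if $\epsilon=2^{-\Omega(k)}$. These results concern the quality of the splitting strategies, and we make no claim about running time.

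Section~\ref{prelim} fixes notation, and Section~\ref{overview} explains the ideas. Section~\ref{free} analyzes bisecting $k$-means, and Section~\ref{halving} analyzes recursive halving. Section~\ref{lower} contains the two lower bounds.

\section{Preliminaries}\label{prelim}

All point sets are finite multisets, and copies of a point are counted as different elements.

\begin{definition}
Let $A\subseteq\mathbb{R}^d$ be nonempty.
\begin{enumerate}
\item Define $\mu(A)=\frac1{|A|}\sum_{x\in A}x$ and $\cost(A)=\sum_{x\in A}\|x-\mu(A)\|^2$. The cost of a partition is the sum of the costs of its parts.
\item A \emph{split} of $A$ is a partition $(S,S')$ into two nonempty parts. It is a \emph{bisection} if $|S|=|S'|$.
\item Define $\gain(S,S')=\cost(S\cup S')-\cost(S)-\cost(S')$.
\item Define $g(A)$ to be the largest gain of a split of $A$, with $g(A)=0$ if $|A|=1$. A split with gain $g(A)$ is \emph{optimal}.
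\end{enumerate}
\end{definition}

\begin{lemma}[see \cite{KSS}]\label{centroid}
For every $q\in\mathbb{R}^d$, $\sum_{x\in A}\|x-q\|^2=\cost(A)+|A|\,\|\mu(A)-q\|^2$.
\end{lemma}

Hence cost is monotone under inclusion, and a partition of $A$ into groups $G$ satisfies
\begin{equation}\label{groups}
\cost(A)=\sum_G\bigl(\cost(G)+|G|\,\|\mu(G)-\mu(A)\|^2\bigr).
\end{equation}
For a split of $A$ this gives
\begin{equation}\label{gain}
\gain(S,S')=\min_q\bigl(|S|\,\|\mu(S)-q\|^2+|S'|\,\|\mu(S')-q\|^2\bigr)
=\frac{|S||S'|}{|A|}\|\mu(S)-\mu(S')\|^2,
\end{equation}
where the minimum is attained at $q=\mu(A)$.

\begin{lemma}\label{subset}
If $\emptyset\ne B\subseteq A$, then $|B|\,\|\mu(B)-\mu(A)\|^2\le g(A)$ and $g(B)\le2g(A)$.
\end{lemma}

\begin{proof}
The first bound is trivial for $B=A$, and otherwise follows from (\ref{gain}) for the split $(B,A\setminus B)$. For the second, apply (\ref{gain}) to an optimal split of $B$, take $q=\mu(A)$, and use the first bound on each part.
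\end{proof}

The next lemma says that a large piece of one side keeps a margin from the other side. For a single point, this is the condition behind Hartigan's method; see Telgarsky and Vattani~\cite{TV}.

\begin{lemma}\label{margin}
Let $(S,S')$ be an optimal split of $A$, and let $\emptyset\ne Q\subseteq S$. Then
\[
\|\mu(Q)-\mu(S)\|\le\Bigl(1-\frac{|Q|}{2|A|}\Bigr)\|\mu(Q)-\mu(S')\|.
\]
Moreover, copies of one point are not separated unless all points of $A$ coincide.
\end{lemma}

\begin{proof}
The inequality is trivial for $Q=S$. Otherwise, moving $Q$ to $S'$ does not lower the cost, so $\gain(Q,S\setminus Q)\le\gain(Q,S')$. By (\ref{gain}),
\[
\|\mu(Q)-\mu(S)\|^2\le\frac{|S'|}{|S'|+|Q|}\|\mu(Q)-\mu(S')\|^2\le\Bigl(1-\frac{|Q|}{|A|}\Bigr)\|\mu(Q)-\mu(S')\|^2,
\]
and we take square roots. If a point has a copy on each side, the inequalities for the two copies force it to equal both centroids. Then $g(A)=0$, and all points equal $\mu(A)$ by Lemma~\ref{subset}.
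\end{proof}

Finally, put $\cut(A,B)=\sum_{x\in A,\,y\in B}\ip xy$. Expanding the squares shows that a bisection $(A,B)$ of a set $X$ has cost
\begin{equation}\label{cut}
\sum_{x\in X}\|x\|^2-\frac2{|X|}\Bigl\|\sum_{x\in X}x\Bigr\|^2+\frac4{|X|}\cut(A,B).
\end{equation}
So the optimal bisections are those of minimum cut. The NP-hardness proof in~\cite{FF} uses a special case of this correspondence.

\section{Overview of Our Method}\label{overview}

For bisecting $k$-means, continue the splitting until only single points remain. The cost of the output is the total gain of the splits that the algorithm did not make. Fix a balanced clustering, each of whose clusters has at least $\beta n$ points. At most $k-1$ splits separate the majorities of two of these clusters. We charge all other gains to points that have been separated from the bulk of their cluster. Charging separated points is familiar from explainable clustering~\cite{DFMR}, where the tree is built from the reference clustering. Our tree does not know that clustering, and we rely on the margin of Lemma~\ref{margin} instead. The margin costs a factor $\beta^{-2}$ in squared distance. The centroids keep moving after a point has been separated, which costs another factor $\beta^{-1}$. In the lower bound, both losses occur at one tiny cluster near the center of a cross-polytope.

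For recursive halving, a bisection divides each reference cluster in some proportion. If the clusters were single locations, convexity would favor dividing none of them. With relative noise $\eta$, a bisection can profit from the noise by about $\sqrt\eta$, so it can afford damage of that order. Each round except the last therefore takes a square root, which gives the exponent $2^{-(\log_2k-1)}=2/k$. In the lower bound all clusters are pairs of coincident points, except for one pair of very close points. Each bisection breaks the close pair and one coincident pair, and leaves a much wider pair in each half.

\section{Approximation Through Unconstrained 2-Means}\label{free}

In this section we bound the cost of bisecting $k$-means by the cost of any clustering that has no small cluster.

\subsection{Algorithm Description}

\noindent{\bf Algorithm} Bisecting$(P,k)$

Input: a set $P$ of $n\ge k$ points.

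Output: a partition $\mathcal C$ of $P$ into $k$ clusters.
\begin{enumerate}
\item Start with $\mathcal C=\{P\}$.
\item Repeat lines \ref{choose} and \ref{replace} a total of $k-1$ times.
\item\label{choose} \qquad Choose $A\in\mathcal C$ with $|A|\ge2$.
\item\label{replace} \qquad Replace $A$ by the two parts of an optimal split of $A$.
\item Return $\mathcal C$.
\end{enumerate}
{\bf End of Algorithm}
\medskip

At line~\ref{choose}, the \emph{largest-gain rule} maximizes $g(A)$, and the \emph{largest-cost rule} maximizes $\cost(A)$. Ties are broken arbitrarily.

\subsection{Analysis}

Extend the splits of the algorithm by further optimal splits to a binary tree whose leaves are single points. We identify each node with its point set. The cost of a node equals the sum of $g$ over its subtree.

Fix a partition $P_1,\dots,P_k$ with $|P_i|\ge\beta n$ for all $i$, and let $E$ be its cost. Note that $k\le1/\beta$. Set
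\begin{equation}\label{params}
R=\frac{165^2E}{\beta^2},\qquad D=\frac{6R}{\beta},\qquad L=1+\log_2\frac2\beta .
\end{equation}

\begin{definition}
A node $A$ \emph{holds} $P_i$ if $|A\cap P_i|>|P_i|/2$. Let $j(A)$ be the number of clusters that $A$ holds. The node is \emph{live} if $j(A)\ge1$, and \emph{dead} otherwise. It is \emph{branching} if it has two live children.
\end{definition}

We have $|A|\ge j(A)\beta n/2$. The live nodes form a subtree containing the root. Its leaves are disjoint, so they hold different clusters. Hence there are at most $k-1$ branching nodes.

\begin{lemma}\label{anchor}
Each point $x\in P$ can be given a number $r_x\ge0$ and a node $A_x$ that contains $x$ and holds the cluster of $x$, so that $\sum_xr_x^2\le R$ and
\begin{equation}\label{anchor-ineq}
\|x-\mu(B)\|^2\le r_x^2\,\frac{|A_x|}{|B|}\qquad\text{for every nonempty }B\subseteq A_x .
\end{equation}
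\end{lemma}

\begin{proof}
If $P_i=\{x\}$, take $A_x=\{x\}$ and $r_x=0$. Now let $|P_i|\ge2$, $m_i=\mu(P_i)$, and $\sigma_i^2=\cost(P_i)/|P_i|$.

The nodes holding $P_i$ form a path from the root, and none of them is a single point. At each of them, call the child with more points of $P_i$ \emph{heavy}, breaking ties arbitrarily. The points of $P_i$ in the other child are \emph{shed} at that node. The points never shed lie in the heavy child of the last node of the path, which does not hold $P_i$. So at least half of $P_i$ is shed, and some shed point $y^*$ has $\|y^*-m_i\|^2\le2\sigma_i^2$.

Fix $x\in P_i$. Put $y=x$ if $x$ is shed, and $y=y^*$ otherwise. Let $A_x$ be the node at which $y$ is shed. In both cases $x\in A_x$. Let $S$ be the heavy child of $A_x$, let $S'\ni y$ be the other child, and let $Q=P_i\cap S$. Then $|Q|\ge|P_i|/4\ge\beta n/4$, and Lemma~\ref{centroid} gives $\|\mu(Q)-m_i\|\le2\sigma_i$. Thus both $x$ and $y$ are within
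\[
\rho_x=\|x-m_i\|+4\sigma_i
\]
of $\mu(Q)$. Let $\Delta=\|\mu(Q)-\mu(S')\|$. Applying Lemma~\ref{margin} to $\{y\}\subseteq S'$ and to $Q\subseteq S$, we get
\[
\Delta-\rho_x\le\|y-\mu(S')\|\le\|y-\mu(S)\|\le(1-\beta/8)\Delta+\rho_x .
\]
Therefore $\Delta\le16\rho_x/\beta$.

Both $\mu(S)$ and $\mu(S')$ are within $\Delta$ of $\mu(Q)$. It follows that $\|x-\mu(A_x)\|\le\rho_x+\Delta$ and, by (\ref{gain}), that $g(A_x)\le|A_x|\Delta^2$. Lemma~\ref{subset} now gives
\[
\|x-\mu(B)\|\le\rho_x+\Delta+\Delta\sqrt{|A_x|/|B|}\le\frac{33\rho_x}{\beta}\sqrt{|A_x|/|B|}.
\]
Take $r_x=33\rho_x/\beta$. By Minkowski's inequality, $\sum_{x\in P_i}\rho_x^2\le25\cost(P_i)$, so $\sum_xr_x^2\le R$.
\end{proof}

\begin{lemma}\label{waste}
The sum of $(1+j(A))\,g(A)$ over all nonbranching nodes $A$ is at most $D$.
\end{lemma}

\begin{proof}
Let $S$ be a maximal dead node, $A$ its parent, and $S'$ its sibling. For $x\in S$, the node $A_x$ is live and contains $x$, so $A\subseteq A_x$. By (\ref{anchor-ineq}) with $B=A$, the total contribution of the subtree of $S$ is
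\[
\cost(S)\le\sum_{x\in S}\|x-\mu(A)\|^2\le\frac2\beta\sum_{x\in S}r_x^2 .
\]
By (\ref{gain}), Lemma~\ref{centroid}, and (\ref{anchor-ineq}) with $B=S'$,
\[
g(A)\le\frac{|S'|}{|A|}\sum_{x\in S}\|x-\mu(S')\|^2\le\frac n{|A|}\sum_{x\in S}r_x^2\le\frac2{j(A)\beta}\sum_{x\in S}r_x^2 .
\]
So $A$ contributes at most $(4/\beta)\sum_{x\in S}r_x^2$. Every nonbranching internal node either lies in the subtree of a maximal dead node or is the parent of one. The maximal dead nodes are disjoint, and the total is at most $6R/\beta$.
\end{proof}

\begin{lemma}\label{cost-gain}
Every node $A$ satisfies $\cost(A)\le(j(A)+L)\,g(A)+E+2R$.
\end{lemma}

\begin{proof}
Make a group $A\cap P_i$ for each cluster held by $A$. These groups have total cost at most $E$.

For each remaining $x\in A$, the node $A_x$ holds a cluster that $A$ does not hold, so it is an ancestor of $A$. Group these points by the value of $\lfloor\log_2(n/|A_x|)\rfloor$. There are at most $L$ values, since $|A_x|\ge\beta n/2$. Within one group the nodes $A_x$ are nested, and the smallest of them, $B$, has $|A_x|\le2|B|$ for all $x$ in the group. By (\ref{anchor-ineq}), these groups have total cost at most $2R$. Now apply (\ref{groups}) and Lemma~\ref{subset}.
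\end{proof}

\begin{theorem}\label{free-upper}
Suppose that $P$ has a partition of cost $E$ into $k$ clusters, each with at least $\beta n$ points. The output of Bisecting$(P,k)$ has cost $O(\beta^{-3})E$ under the largest-gain rule, and $O(\beta^{-3}\log(2/\beta))E$ under the largest-cost rule.
\end{theorem}

\begin{proof}
Let $W$ be the set of nonbranching nodes that the algorithm splits. The algorithm splits $k-1$ nodes, and at most $k-1$ nodes are branching. So at most $|W|$ branching nodes remain unsplit.

\emph{Case 1: the largest-gain rule.} Let $A\in W$, and let $B$ be an unsplit branching node. When $A$ was chosen, $B$ was contained in a current cluster $A'$ with $g(A')\le g(A)$. Hence $g(B)\le2g(A)$ by Lemma~\ref{subset}. Match the unsplit branching nodes to distinct members of $W$. The output cost is the sum of $g$ over the unsplit nodes, so it is at most twice the sum of $g$ over all nonbranching nodes. By Lemma~\ref{waste}, it is at most $2D$.

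\emph{Case 2: the largest-cost rule.} The output clusters whose subtrees contain no branching node have total cost at most $D$. There are at most $|W|$ other output clusters. Each of them costs no more than any $A\in W$, because it was contained in a current cluster when $A$ was chosen. By Lemmas~\ref{waste} and~\ref{cost-gain}, the output cost is at most
\[
D+\sum_{A\in W}\cost(A)\le D+LD+k(E+2R).
\]
Both bounds now follow from (\ref{params}) and $k\le1/\beta$.
\end{proof}

\begin{corollary}\label{free-cor}
For all $c\ge1$ and $k\ge2$, the output of Bisecting$(P,k)$ has cost $O(c^3k^3)\,\OPT^c_k(P)$ under the largest-gain rule, and $O(c^3k^3\log(ck))\,\OPT^c_k(P)$ under the largest-cost rule.
\end{corollary}

\begin{proof}
Each cluster of a $c$-balanced partition has at least $n/(ck)$ points.
\end{proof}

\section{Approximation Through Balanced 2-Means}\label{halving}

In this section every split is a bisection, and it may be approximate.

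\medskip
\noindent{\bf Algorithm} Halving$(P,k,\epsilon)$

Input: a power of two $k=2^h$, a set $P$ whose size is divisible by $k$, and $\epsilon\in[0,1]$.

Output: a 1-balanced partition of $P$ into $k$ clusters.
\begin{enumerate}
\item If $k=1$, return $\{P\}$.
\item Take any bisection $(A,B)$ of $P$ of cost at most $(1+\epsilon)\OPT_2(P)$.
\item Return the union of Halving$(A,k/2,\epsilon)$ and Halving$(B,k/2,\epsilon)$.
\end{enumerate}
{\bf End of Algorithm}
\medskip

We first bound the damage done by one bisection. The proof uses the two-coordinate move of pipage rounding~\cite{AS}.

\begin{lemma}\label{step}
Let $K\ge4$ be an even divisor of $|X|$, and put $V=\cost(X)$ and $E=\OPT_K(X)$. If a bisection $(A,B)$ of $X$ has cost at most $(1+\epsilon)\OPT_2(X)$, then
\[
\OPT_{K/2}(A)+\OPT_{K/2}(B)\le3K^3\bigl(\sqrt{VE}+\epsilon V\bigr).
\]
\end{lemma}

\begin{proof}
Write $n=|X|=Ks$ and $Z=\sqrt{VE}+\epsilon V$, and translate so that $\mu(X)=0$. Let $P_1,\dots,P_K$ be equal clusters of total cost $E$, with centroids $m_1,\dots,m_K$. Define
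\[
\Omega=\Bigl\{\omega\in[0,1]^K:\sum_i\omega_i=K/2\Bigr\},\qquad\Phi(\omega)=s\sum_i\omega_im_i .
\]
Let $u=\sum_{x\in A}x$. By (\ref{cut}), the cost of $(A,B)$ is $V-4\|u\|^2/n$. In particular, $\|u\|\le\frac12\sqrt{nV}$. The vertices of $\Omega$ are $0$-$1$ vectors, and $\Phi$ maps each of them to the sum of one side of a bisection. Since $\|\Phi\|^2$ is convex and $\OPT_2(X)\le V$,
\[
\|\Phi(\omega)\|^2\le\|u\|^2+\epsilon nV/4\qquad\text{for all }\omega\in\Omega .
\]
Let $\theta_i=|P_i\cap A|/s$, so that $\theta\in\Omega$. The vector $u-\Phi(\theta)$ is the sum of the residuals $x-m_i$ over $A$, and also minus their sum over $B$. By the Cauchy--Schwarz inequality, its norm is at most $\frac12\sqrt{nE}$. Hence $\|\Phi(\theta)\|^2\ge\|u\|^2-\frac n2\sqrt{VE}$, and
\begin{equation}\label{almost-max}
\|\Phi(\omega)\|^2-\|\Phi(\theta)\|^2\le nZ/2\qquad\text{for all }\omega\in\Omega .
\end{equation}

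Let $I$ consist of the $K/2$ indices with the largest $\theta_i$. Fix $i\notin I$ and $j\in I$, and put
\[
\alpha=\min(1-\theta_i,\theta_j),\qquad\alpha'=\min(\theta_i,1-\theta_j).
\]
The coordinates of $\theta$ outside $I\setminus\{j\}$ sum to at least $1$, and $\theta_j$ is the largest of them. So $\theta_j\ge1/K$. Symmetrically $1-\theta_i\ge1/K$, and thus $\alpha\ge1/K$. The points $\theta+\alpha(e_i-e_j)$ and $\theta-\alpha'(e_i-e_j)$ lie in $\Omega$. Average (\ref{almost-max}) at these two points with weights proportional to $\alpha'$ and $\alpha$. The linear terms cancel, leaving $\alpha\alpha's^2\|m_i-m_j\|^2\le nZ/2$. Therefore
\begin{equation}\label{pair}
s\alpha'\|m_i-m_j\|^2\le K^2Z/2 .
\end{equation}

Since $\sum_{i\notin I}|P_i\cap A|=\sum_{j\in I}|P_j\cap B|$, there is a nonnegative integer matrix $(f_{ij})_{i\notin I,\,j\in I}$ with row sums $|P_i\cap A|$ and column sums $|P_j\cap B|$. Filling it greedily, so that each nonzero entry completes a row or a column, produces at most $K$ nonzero entries. Each entry satisfies $f_{ij}\le s\min(\theta_i,1-\theta_j)$.

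For every $i$ and $j$, exchange $f_{ij}$ points of $P_i\cap A$ with $f_{ij}$ points of $P_j\cap B$, using each point once. Afterwards the clusters indexed by $I$ partition $A$, the others partition $B$, and all have size $s$. Use the old centroids as centers. A point $x$ that moves from $P_i$ to $P_j$ pays at most $2\|x-m_i\|^2+2\|m_i-m_j\|^2$, and likewise in the other direction. By (\ref{pair}) and $E\le Z$, the total cost is at most
\[
2E+4\sum_{i,j}f_{ij}\|m_i-m_j\|^2\le2E+2K^3Z\le3K^3Z.\qedhere
\]
\end{proof}

\begin{theorem}\label{halving-upper}
Let $k=2^h\ge4$ and $\eta,\epsilon\in[0,1]$. If $\OPT_k(P)\le\eta\cost(P)$, then every output of Halving$(P,k,\epsilon)$ has cost at most $2^{25}(\eta+\epsilon^2)^{2/k}\cost(P)$.
\end{theorem}

\begin{proof}
We may assume that $V=\cost(P)>0$. Let $E_\ell$ be the sum of $\OPT_{2^\ell}(X)$ over the calls Halving$(X,2^\ell,\epsilon)$. These sets $X$ partition $P$, so their costs sum to at most $V$. For $2\le\ell\le h$, Lemma~\ref{step} and the Cauchy--Schwarz inequality give
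\[
E_{\ell-1}\le3\cdot8^\ell\bigl(\sqrt{VE_\ell}+\epsilon V\bigr).
\]
Put $y_\ell=E_\ell/V+\epsilon^2$. Each of $\sqrt{E_\ell/V}$, $\epsilon$ and $\epsilon^2$ is at most $\sqrt{y_\ell}$, so $y_{\ell-1}\le8^{\ell+1}\sqrt{y_\ell}$. Since $\sum_{\ell\ge2}(\ell+1)2^{2-\ell}=8$, iteration yields
\[
y_1\le8^8\,y_h^{2^{1-h}}\le2^{24}(\eta+\epsilon^2)^{2/k}.
\]
The output has cost at most $(1+\epsilon)E_1\le2y_1V$.
\end{proof}

\section{Matching Lower Bounds}\label{lower}

In this section we show that the largest-gain bound of Corollary~\ref{free-cor} and the bound of Theorem~\ref{halving-upper} have the right order.

\subsection{Unconstrained Splits}

Let $k\ge3$ and $c\ge1$. Set
\[
q=\Bigl\lfloor\frac{k-1}2\Bigr\rfloor,\qquad J=\min\Bigl(\lfloor\log_4c\rfloor,\Bigl\lfloor\frac q{12}\Bigr\rfloor\Bigr),\qquad\lambda_j=\frac32-\frac12\Bigl(\frac34\Bigr)^j .
\]
Distribute the indices $1,\dots,q$ among classes $0,\dots,J$. Each class below $J$ gets six indices, and class $J$ gets the remaining $q-6J\ge q/2$. An index $i$ of class $j$ has weight $w_i=2\cdot4^j$ and value $\nu_i=\lambda_j\in[1,\frac32]$. Put
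\[
N=\sum_{i=1}^qw_i,\qquad U=\sum_{i=1}^qw_i\nu_i,\qquad b=\frac1{\sqrt N},\qquad r=\frac{2b}N .
\]
Then $N\ge2$, $N\ge q4^J$, $U\le\frac32N$, and $r\le b$. With orthonormal vectors $e_0,\dots,e_q$, define
\[
p_0=re_0,\qquad p_i=be_0+\sqrt{\nu_i/w_i}\;e_i\quad(1\le i\le q).
\]
Let $w_0=1$, let $H$ consist of $w_i$ copies of $p_i$ for $0\le i\le q$, and let $P=H\cup(-H)$. The copies of one point form a \emph{pile}. By Lemma~\ref{margin}, optimal splits do not divide a pile until it is alone in its cluster.

\begin{lemma}\label{first-split}
The only optimal split of $P$ is $(H,-H)$.
\end{lemma}

\begin{proof}
We have $n=2N+2$ and $\mu(P)=0$. A split $(S,S')$ has gain $n\|u\|^2/(|S||S'|)$, where $u=\sum_{x\in S}x$. Consider a split that divides no pile. Let $I$ be the set of $i\ge1$ for which $p_i$ and $-p_i$ lie on different sides, and put $t=\sum_{i\in I}w_i$ and $U_I=\sum_{i\in I}w_i\nu_i$. Let $\iota=1$ if $p_0$ and $-p_0$ lie on different sides, and $\iota=0$ otherwise. Each side has at least $t+\iota$ points, and
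\[
\|u\|^2\le b^2(t+\iota)^2+U_I .
\]
Suppose that $t+\iota\le N$. Then
\[
\frac{b^2(t+\iota)^2}{|S||S'|}\le\frac{b^2(t+\iota)}{n-t-\iota}\le\frac1{N+2}.
\]
From $U_I\le\frac32t$ and $U-U_I\ge N-t$ we get $U_I\le3tU/(2N+t)$. Hence
\[
\frac{U_I}{|S||S'|}\le\frac{3U}{(2N+t)(2N+2-t)}\le\frac U{N(N+2)} .
\]
In the last step the denominator is concave in $t$, so it suffices to check $t=0$ and $t=N$. Thus the gain divided by $n$ is at most $(N+U)/(N(N+2))$, a number smaller than $4/N$. For $(H,-H)$, the gain divided by $n$ is
\[
\frac{(bN+r)^2+U}{(N+1)^2}\ge\frac{N+U+4/N}{N(N+2)+1}>\frac{N+U}{N(N+2)} .
\]
So an optimal split has $t=N$ and $\iota=1$. All such splits have equal sides and the same value of $\|u\|^2-\ip u{e_0}^2$. Among them, only $(H,-H)$ maximizes $|\ip u{e_0}|$.
\end{proof}

\begin{lemma}\label{later-splits}
If a cluster is obtained from $H$ by optimal splits and contains at least two piles, then its cost is at least $1/3$.
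\end{lemma}

\begin{proof}
Translate $H$ by $-be_0$ and put $\nu_0=(b-r)^2<1$. The points $p_0,\dots,p_q$ become orthogonal, with $w_i\|p_i\|^2=\nu_i$. For a union of piles $S$, let $\bar\nu(S)$ be the average of its values $\nu_i$ with weights $w_i$. Then $\cost(S)=\sum_{x\in S}\|x\|^2-\bar\nu(S)$. So an optimal split $(S,S')$ of a union $A$ of several piles, written with $|S|\le|S'|$, maximizes
\begin{equation}\label{product}
\bar\nu(S)+\bar\nu(S')-2\bar\nu(A)=\bigl(\bar\nu(S)-\bar\nu(A)\bigr)\Bigl(1-\frac{|S|}{|S'|}\Bigr).
\end{equation}

For $1\le j\le J$, the point $p_0$ and the piles of classes below $j$ have total weight $W_j=4^{j+1}-3$. Also $\lambda_j-\lambda_{j-1}=3^{j-1}/(2\cdot4^j)$. Let $D_j$ be the sum of $w_i(\lambda_j-\nu_i)$ over $i=0$ and all indices of class at most $j$. Then $D_0\le1$ and
\[
D_j=D_{j-1}+W_j(\lambda_j-\lambda_{j-1})\le D_{j-1}+2\cdot3^{j-1},
\]
so $D_j\le3^j$.

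Suppose that $A$ consists of $p_0$, all piles of classes below $j$, and at least one pile of class $j\ge1$. Then $|A|(\bar\nu(A)-\lambda_{j-1})\ge3^{j-1}-D_{j-1}\ge0$, and hence $\lambda_{j-1}\le\bar\nu(A)<\lambda_j$. A single pile of class $j$ makes (\ref{product}) positive, because $2\cdot4^j<W_j$. So both factors are positive for an optimal $S$. If $S$ contained several piles, keeping only one of largest value would increase the second factor without decreasing the first. Thus $S$ is a single pile, and it has class $j$ since its value exceeds $\bar\nu(A)$.

By induction, the piles of positive class are split off one at a time, while $p_0$ stays with all piles of class $0$. Consequently a cluster with at least two piles contains either two piles of positive index, or $p_0$ and a pile of class $0$. The union of piles $i$ and $l$ has cost $(w_l\nu_i+w_i\nu_l)/(w_i+w_l)$. This is at least $1$ in the first case and at least $1/3$ in the second.
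\end{proof}

\begin{theorem}\label{free-lower}
For all $k\ge3$ and $c\ge1$, there is a set $P$ on which Bisecting$(P,k)$ has cost
\[
\Omega\bigl(k^3\min(c,2^{k/12})^3\bigr)\cdot\OPT^c_k(P)>0,
\]
whatever choices are made at line~\ref{choose}.
\end{theorem}

\begin{proof}
Let $k=2q+1$ be odd. The pair $\{p_0,-p_0\}$ and the other $2q$ piles form a $c$-balanced partition of cost $2r^2=8/N^3$. Since $P$ has $k+1$ piles, every partition into $k$ clusters has a cluster that meets two piles. So the optimum is positive, and the output costs at least $1/3$ by Lemmas~\ref{first-split} and~\ref{later-splits}. The ratio is at least $N^3/24$, where $N\ge q4^J\ge\frac k{16}\min(c,2^{k/12})$.

If $k$ is even, add two copies of a point so far away that the first split isolates them. They form one more cluster of the balanced partition. At most $2q+1$ output clusters remain for the original points, and the same argument applies.
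\end{proof}

\subsection{Balanced Splits}

Fix $0<t\le1/10$ and set $\delta_\ell=t^{2^{\ell-1}}/40$ for $\ell\ge1$. Then
\begin{equation}\label{delta}
\delta_{\ell+1}=40\delta_\ell^2\le\delta_\ell/10 .
\end{equation}

\begin{definition}
We define sets $T_\ell$, each with a standard basis vector called its \emph{handle}. A copy of $T_\ell$ is obtained by renaming coordinates.
\begin{enumerate}
\item $T_1$ consists of two copies of its handle $e$.
\item For $\ell\ge2$, take copies $T$ and $T'$ of $T_{\ell-1}$ on disjoint coordinates, with handles $e$ and $e'$. Then $T_\ell=T\cup T'\cup\{z,z\}$ has handle $e$, where
\[
z=(2\delta_\ell+\delta_{\ell+1})e+2\delta_\ell e' .
\]
\item An \emph{$\ell$-block} is a copy of $T_\ell$ together with two points $a,b$. These have nonnegative coordinates and norm at most $3\delta_{\ell+1}$, and their projections onto the span of $T_\ell$ are multiples of $e$.
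\item The block is \emph{loaded} if $\|a\|\le\delta_{\ell+1}/2$ and $\ip be\ge2\delta_{\ell+1}$.
\end{enumerate}
\end{definition}

An $\ell$-block has $2^{\ell+1}$ points, and all inner products among them are nonnegative. By (\ref{delta}) we have $\|z\|\le3\delta_\ell$, and the number
\[
M=\sum_{x\in T}\ip xe=\sum_{x\in T'}\ip x{e'}=2+2\sum_{i=2}^{\ell-1}(2\delta_i+\delta_{i+1})
\]
lies in $[2,3]$.

\begin{lemma}\label{cuts}
Consider a bisection of an $\ell$-block with $\ell\ge2$.
\begin{enumerate}
\item If it has the form $(T\cup Y,\,T'\cup Y')$, where $Y$ and $Y'$ divide $\{a,b,z,z\}$ into pairs, then its cut is
\[
4M\delta_\ell+M\sum_{y\in Y'}\ip y{e-e'}+\xi\qquad\text{with }0\le\xi<\delta_{\ell+1}.
\]
\item Otherwise its cut is larger than $5M\delta_\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
Statement 1: The sets $T$ and $T'$ are orthogonal, and each of $a,b,z$ projects onto their spans as multiples of $e$ and $e'$. So the cut equals
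\[
M\sum_{y\in Y'}\ip ye+M\sum_{y\in Y}\ip y{e'}+\cut(Y,Y').
\]
Here $\sum_{y\in Y\cup Y'}\ip y{e'}=4\delta_\ell$ and $0\le\cut(Y,Y')\le4(3\delta_\ell)^2<\delta_{\ell+1}$.

Statement 2: Join two points of $T_i$ when their inner product is at least $2\delta_i$. This graph is connected for $i=1$. It is connected for all $i$ by induction, since each new copy of $z$ is joined to both handles. Hence a bisection that divides $T$ or $T'$ has cut at least $2\delta_{\ell-1}\ge20\delta_\ell>5M\delta_\ell$. The remaining possibility is that $T$ and $T'$ lie on the same side. Together they have $2^{\ell+1}-4\ge2^\ell$ points, so both copies of $z$ lie on the other side, and the cut is at least $8M\delta_\ell$.
\end{proof}

\begin{lemma}\label{cascade}
For $\ell\ge2$, every optimal bisection of a loaded $\ell$-block consists of two loaded $(\ell-1)$-blocks.
\end{lemma}

\begin{proof}
The value $\ip y{e-e'}$ is at most $\delta_{\ell+1}/2$ for $y=a$, equals $\delta_{\ell+1}$ for $y=z$, and is at least $2\delta_{\ell+1}$ for $y=b$. In Statement 1 of Lemma~\ref{cuts}, the choice $Y'=\{a,z\}$ therefore makes the middle term smaller than any other choice does, by at least $M\delta_{\ell+1}/2\ge\delta_{\ell+1}$. This outweighs $\xi$. Its cut is at most $4M\delta_\ell+2M\delta_{\ell+1}<5M\delta_\ell$, so it also beats the bisections in Statement 2.

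Thus the halves are $T\cup\{b,z\}$ and $T'\cup\{a,z\}$. In each of them, $z$ has norm at most $3\delta_\ell$ and inner product at least $2\delta_\ell$ with the handle. The other extra point has norm at most $3\delta_{\ell+1}\le\delta_\ell/2$. Both points project onto multiples of the handle. So both halves are loaded $(\ell-1)$-blocks.
\end{proof}

\begin{theorem}\label{halving-lower}
Let $k=2^h\ge4$ and $\eta,\epsilon\in[0,1]$. There is a set $P$ of $2k$ points in $\mathbb{R}^{k/2}$, with $\cost(P)>0$ and $\OPT_k(P)\le\eta\cost(P)$, on which some run of Halving$(P,k,\epsilon)$ has cost at least
\[
10^{-8}(\eta+\epsilon^2)^{2/k}\cost(P).
\]
For $\epsilon=0$ this holds for every run.
\end{theorem}

\begin{proof}
The claim is trivial if $\eta=\epsilon=0$. Otherwise let $t=\frac1{10}\max(\eta,\epsilon^2)^{1/(2k)}$, and note that $\delta_{h+1}=t^k/40$. In both cases below, $P$ is an $h$-block that contains $0$, $e$ and $e'$. Two of these three points share a side in any bisection, and all points have norm at most $1$. Hence
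\[
1/2\le\OPT_2(P)\le\cost(P)\le2k .
\]

\emph{Case 1: $\eta\ge\epsilon^2$.} Let $P=T_h\cup\{0,\,2\delta_{h+1}e\}$. Pairing the coincident points of $T_h$, and pairing the two extra points, gives $\OPT_k(P)\le2\delta_{h+1}^2\le\eta\cost(P)$. The block is loaded, so its optimal bisection consists of two loaded $(h-1)$-blocks.

\emph{Case 2: $\eta<\epsilon^2$.} Let $P=T_h\cup\{0,0\}$, so that $\OPT_k(P)=0$. By Lemma~\ref{cuts}, every bisection has cut at least $4M\delta_h$, and $(T\cup\{0,z\},\,T'\cup\{0,z\})$ has cut at most $4M\delta_h+4\delta_{h+1}$. By (\ref{cut}), the cost of this bisection exceeds the optimum by at most $8\delta_{h+1}/k\le\epsilon\,\OPT_2(P)$. So the algorithm may choose it, and its halves are loaded $(h-1)$-blocks.

In both cases, continue with optimal bisections. By Lemma~\ref{cascade}, the last round starts from $k/2$ loaded $1$-blocks $\{e,e,a,b\}$. In each of them, $b$ is at distance at least $\frac32\delta_2$ from the other three points, so its pair costs at least $\delta_2^2$. The output cost divided by $\cost(P)$ is at least
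\[
\frac{(k/2)\delta_2^2}{2k}=\frac{t^4}{6400}=\frac{\max(\eta,\epsilon^2)^{2/k}}{6.4\cdot10^7}\ge10^{-8}(\eta+\epsilon^2)^{2/k}.\qedhere
\]
\end{proof}

\begin{corollary}
Recursive halving with optimal bisections has unbounded approximation ratio, already for $k=4$ in the plane. For every power of two $k\ge4$, there is a set $P$ with $\OPT_k(P)\le100^{-k}\cost(P)$ on which its output costs $\Omega(\cost(P))$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{halving-lower} with $\epsilon=0$. Let $\eta$ tend to $0$ for the first claim, and take $\eta=100^{-k}$ for the second.
\end{proof}

\end{document}
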